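# The Multi-Band Robust Knapsack Problem – Lower Bounds for Linear Formulations and Pure Dynamic Programs –

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how far the two dynamic programs of Claßen, Koster and Schmeink for the $K$-band robust knapsack problem can be improved. For $n$ items, capacity $B$ and fixed $K$, their complexities are $O(nB^{K+1})$ and $O(n^{K+1}B)$. For all fixed $K\ge2$, $\beta\ge1/2$ and $\varepsilon>0$, all large $n$ and $B=n^\beta$, we construct instances for which every exact linear formulation has at least $n^{-\varepsilon}\min\{nB^K,n^KB\}$ inequalities. The same bound holds for the number of operations of every pure dynamic program, i.e., every recursion that only adds profits and takes maxima. No complexity assumption is used. We also give matching upper bounds, so the exponent is determined exactly in both models.

**Keywords:** multi-band robustness, knapsack problem, dynamic program, extension complexity

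## 1. Introduction

A knapsack problem (KP) with $n$ items and capacity $B$ is solved by Bellman's dynamic program (DP) in $O(nB)$ steps. This DP is *pure* in the sense of Jukna [12]: once the weights and the capacity are known, it applies a fixed sequence of additions and maximizations to the profits. Such recursions translate into linear programs of comparable size, see [11, 14].

In the $\Gamma$-robust knapsack problem, based on the model of Bertsimas and Sim [5], up to $\Gamma$ weights deviate from their nominal values. Monaci et al. [15] solve it in $O(n\Gamma B)$ steps. The multi-band model of Büsing and D'Andreagiovanni [6] allows $K$ levels of deviation, each with its own budget. For the resulting $K$-band robust knapsack problem (RKP), Claßen, Koster and Schmeink [8] give two pure DPs, with complexities $O(nB^{K+1})$ and $O(K!\,n^{K+1}B)$. Both enumerate a vector $\pi$ of $K$ dual variables and solve one KP for each choice. These KPs resemble each other closely, so one may hope to share most of the work between them.

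Earlier lower bounds do not decide whether this is possible. Pokutta and Van Vyve [16] construct knapsack polytopes whose linear formulations have size $2^{\Omega(\sqrt n)}$, and a recent preprint [20] improves this to $2^{\Omega(n)}$. These instances have superpolynomial capacity and no uncertainty. Aboulker et al. [1] relate formulation size to treewidth for correlation polytopes in proper minor-closed classes, with an unspecified constant in the exponent. Lee et al. [13] obtain sharp exponents for pattern matrices. However, a direct encoding of the pairwise interactions in such examples uses one item for each *pair* of values of two dual variables, which halves the exponent of $n$. We know of no earlier lower bound on formulation size in terms of the number of bands.

In this paper, we prove that, for fixed $K\ge2$ and $B=n^\beta$ with fixed $\beta\ge1/2$, the worst-case size of exact linear formulations and of pure DPs is
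$$\min\{nB^K,\;n^KB\}\cdot n^{\pm o(1)}.$$
Thus, in these models, the better of the two bounds in [8] can be improved by the cost of one band, a factor $\min\{n,B\}$, and by no further power of $n$. The lower bound is the main result. It holds even if the budgets are bounded independently of $n$. It does not apply to algorithms that branch on the profit values, such as the bounding procedure in [8, Section 5.2].

The proof encodes only the *differences* of the dual variables, together with the equations enforced by a tight capacity. These data form a linear code, and we prove a general lower bound for polytopes of linear codes. Several ingredients have precedents. Composing a fixed function with inner products is familiar from Göös et al. [10], although our inner products share their arguments. The averaging argument is Fiorini's hyperplane separation bound, see [17]. Sums of large Fourier frequencies are used in work on approximate duality [4]. Our brambles adapt those of Seymour and Thomas [18]; see [2] for matroids.

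Section 2 fixes the notation. Section 3 proves the bound for codes, and Section 4 applies it to the $K$-band RKP. Section 5 shows that the resulting exponent cannot be raised, and Section 6 contains concluding remarks.

## 2. Formulations of the Multi-Band RKP

Each item $i\in N=\{1,\dots,n\}$ has an integer nominal weight $\bar a_i\ge0$ and integer deviations $0\le\hat a_i^1<\dots<\hat a_i^K$. We write $w_i^0=\bar a_i$ and $w_i^k=\bar a_i+\hat a_i^k$. Band $k\in\{1,\dots,K\}$ has an integer budget $\Gamma_k>0$.

A *scenario* for $S\subseteq N$ is a map $\sigma:S\to\{0,\dots,K\}$ that sends at most $\Gamma_k$ items to each band $k\ge1$. It is *full* if all $K$ bounds hold with equality. The set $S$ is *feasible* if
$$W(S):=\max_\sigma\sum_{i\in S}w_i^{\sigma(i)}\le B.$$
If $|S|\ge\sum_k\Gamma_k$, a full scenario attains the maximum, since moving an item out of band $0$ does not lower its weight. With $\pi_0=0$, linear programming duality gives [8, Section 2]
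$$W(S)=\min_{\pi\in\mathbb Z_{\ge0}^K}\Big\{\sum_{k=1}^K\Gamma_k\pi_k+\sum_{i\in S}\max_{0\le k\le K}(w_i^k-\pi_k)\Big\}.\tag{1}$$

An *instance* consists of the weights, the budgets and the capacity. Its polytope $P$ is the convex hull of the incidence vectors of the feasible sets.

The *extension complexity* $\operatorname{xc}(P)$ of a polytope is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. Equations and auxiliary variables are free. We use three standard facts.

- **(F1)** Passing to a face or an affine image does not increase $\operatorname{xc}$.
- **(F2)** For polytopes $P_j$, we have $\operatorname{xc}(\operatorname{conv}\bigcup_jP_j)\le\sum_j(\operatorname{xc}(P_j)+1)$, see Balas [3].
- **(F3)** Evaluate finitely many affine functions that are nonnegative on $P$ at finitely many points of $P$. The resulting matrix is a sum of at most $\operatorname{xc}(P)+1$ nonnegative rank-one matrices, see Yannakakis [19].

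A *pure DP* for an instance is a straight-line program with inputs $0,p_1,\dots,p_n$ and binary operations $\max$ and $+$. It must return the maximum profit of a feasible set for every $p\in\mathbb Z_{\ge0}^n$. The program may depend arbitrarily on the instance.

By homogeneity and continuity, a pure DP is correct for all real $p\ge0$. Subsets of feasible sets are feasible, so replacing $p_i$ by $\max\{p_i,0\}$ makes it compute $\max_{x\in P}p^\top x$ for all real $p$. Hertrich and Loho [11, Theorem 3.1] show that $\operatorname{xc}(P)$ is at most twice the size of such a program. Hence a pure DP with $s$ operations satisfies
$$\operatorname{xc}(P)\le2(s+n).\tag{2}$$

Let $\operatorname{xc}_K(n,B)$ be the largest extension complexity among $K$-band instances with at most $n$ items and capacity at most $B$. Define $\operatorname{dp}_K(n,B)$ likewise from the minimum number of operations of a pure DP.

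## 3. A Lower Bound for Polytopes of Linear Codes

Let $q$ be a prime, $\mathbb F=\mathbb F_q$, and $\Sigma$ a finite set of *slots*. A *code* is a subspace $V\subseteq(\mathbb F^e)^\Sigma$. We write $\nu=\dim V$. The support of $v\in V$ is $\{s\in\Sigma:v_s\ne0\}$.

We regard $X\in V^r$ as a matrix with $r$ columns in $V$, and denote its block in slot $s$ by $X_s\in\mathbb F^{e\times r}$. Let $\mathbf 1_X\in\{0,1\}^{\Sigma\times\mathbb F^{e\times r}}$ have its ones in the positions $(s,X_s)$, and put
$$Q_r=\operatorname{conv}\{\mathbf 1_X:X\in V^r\}.$$

A nonempty subset $C$ of the support of $v$ is a *core* of $v$ if every $z\in V$ with $z_s\in\{0,v_s\}$ for all $s\in\Sigma$ either agrees with $v$ on all of $C$ or vanishes on all of $C$.

A *bramble of order* $\omega\ge1$ is a set $\mathcal V\subseteq V\setminus\{0\}$, with a chosen core $C(v)$ for each member, such that

1. any two chosen cores intersect, and
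2. every subspace of $V$ of codimension less than $\omega$ contains a member of $\mathcal V$.

In this section, we fix a code with such a bramble. Constants may depend on both, but not on $r$.

### 3.1. Valid Inequalities

**Lemma 3.1.** *There are an integer $R$, a set $T\subseteq\mathbb F^R$, vectors $v^t\in\mathcal V$ for $t\in T$, and a function $\varphi:V^R\to[0,1]$ of the form $\varphi(Z)=\sum_s\varphi_s(Z_s)$ with the following properties.*

*(a) $\varphi(0)>0$, and $\varphi(v^tt^\top)=0$ for all $t\in T$.*

*(b) For every $v\in\mathcal V$ and every subspace $I\subseteq\mathbb F^R$ of dimension at most $\nu^2$, some $t\in T$ is orthogonal to $I$ and has $v^t=v$.*

*Proof.* By Erdős [9], there is a simple graph with girth greater than $|\Sigma|$ and chromatic number greater than $q^{\nu^2}$. Take one disjoint copy for each $v\in\mathcal V$, and number all vertices $1,\dots,R$. For each edge $\{i,j\}$ with $i<j$ in the copy for $v$, let $t$ be the $i$-th unit vector minus the $j$-th. Put $t$ into $T$ and set $v^t=v$.

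No two vectors of $T$ are parallel. Any set of at most $|\Sigma|$ of them is linearly independent, since the corresponding edges form a forest.

For (b), color vertex $i$ by the $i$-th coordinates of a basis of $I$. At most $q^{\nu^2}$ colors occur, so the copy for $v$ has a monochromatic edge. Its vector is orthogonal to $I$.

For (a), let $A_s=\{0\}\cup\{v_s^tt^\top:t\in T\}$, and choose a slot $s(t)\in C(v^t)$ for each $t$. Call $t$ *present* in $Z$ if $Z_{s(t)}=v^t_{s(t)}t^\top$. Define
$$\psi(Z)=1-\#\{t:t\text{ is present in }Z\}+|T|\cdot\#\{s:Z_s\notin A_s\}.$$
This is a sum of functions of single blocks, and $\psi(0)=1$. If some $Z_s\notin A_s$, then $\psi(Z)\ge1$.

Suppose instead that $Z_s\in A_s$ for all $s$. Each nonzero block then equals $v_s^tt^\top$ for a unique $t$, which we call its *type*. Let $t$ be present. At most $|\Sigma|$ types occur, so there is $u\in\mathbb F^R$ with $t^\top u=1$ that is orthogonal to all other occurring types. The vector $Zu\in V$ agrees with $v^t$ on the blocks of type $t$ and vanishes elsewhere. It is nonzero in slot $s(t)$. By the definition of a core, every block in $C(v^t)$ therefore has type $t$.

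Since the cores intersect, at most one $t$ is present. Thus $\psi\ge0$ everywhere, and $\psi(v^tt^\top)=0$. Take $\varphi=\psi/\max\psi$. ∎

Let $\Theta=\mathbb F^{r\times R}$, and define
$$M(X,\theta)=\varphi(X\theta)=\sum_s\varphi_s(X_s\theta)\qquad(X\in V^r,\ \theta\in\Theta).$$
For fixed $\theta$, this is a linear function of $\mathbf 1_X$ that is nonnegative on $Q_r$. Hence (F3) applies to $M$.

### 3.2. Bounding the Size of Rectangles

A *rectangle* is a nonempty set $\mathcal A\times\mathcal B\subseteq V^r\times\Theta$. Its *density* is the fraction of its pairs with $X\theta=0$. We begin with a standard density increment argument.

**Lemma 3.2.** *For $\delta,\gamma\in(0,1)$, there is $c_0>0$ with the following property. Every rectangle of density at least $\delta$ has a subrectangle $\mathcal A_0\times\mathcal B_0$ of relative size at least $c_0$ in which all subrectangles with at least $\gamma|\mathcal A_0||\mathcal B_0|$ pairs have density at least $\delta/2$.*

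*Proof.* Suppose that the current rectangle has density $d\ge\delta$ and contains a subrectangle of relative size at least $\gamma$ and density below $\delta/2$. This subrectangle induces a partition into at most four rectangles. Their relative sizes $\mu_j$ and densities $d_j$ satisfy $\sum_j\mu_j(d_j-d)=0$.

One term is at most $-\gamma\delta/2$, so another is at least $\gamma\delta/6$. For the latter, both $\mu_j$ and $d_j-d$ are at least $\gamma\delta/6$. Pass to this rectangle and repeat. The process stops after at most $6/(\gamma\delta)$ steps. ∎

**Lemma 3.3.** *For every $\delta\in(0,1)$, there is a constant $C_0$ such that every rectangle of density at least $\delta$ on which $M$ is strictly positive has at most $C_0\,q^{-\omega r}|V^r||\Theta|$ pairs.*

*Proof.* Let $\mathcal U$ be the set of linear maps $V\to\mathbb F^R$, which we apply to matrices column by column. Let $\zeta$ be a primitive complex $q$-th root of unity. The characters of $V^R$ are $Z\mapsto\zeta^{\operatorname{tr}(UZ)}$ for $U\in\mathcal U$. Those of $\Theta$ are $\chi_Y(\theta)=\zeta^{\operatorname{tr}(Y\theta)}$ for $Y\in\mathbb F^{R\times r}$.

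Put $\eta=\delta^2/(64|\mathcal U|)$, and obtain $\mathcal A_0\times\mathcal B_0$ from Lemma 3.2 with $\gamma=\eta^\nu$. We construct nested rectangles $\mathcal A_j\times\mathcal B_j$ and subspaces
$$V=V_0\supsetneq V_1\supsetneq\cdots,\qquad\{0\}=I_0\subseteq I_1\subseteq\cdots\subseteq\mathbb F^R,$$
with $|\mathcal A_j||\mathcal B_j|\ge\eta^j|\mathcal A_0||\mathcal B_0|$ and $\dim I_j\le j\nu$. Step $j$ is performed if $V_{j-1}$ has codimension less than $\omega$. As the $V_j$ decrease strictly, there are at most $\nu$ steps.

*Choice of $\mathcal A_j$.* Choose $v\in\mathcal V\cap V_{j-1}$. By Lemma 3.1(b), choose $t$ orthogonal to $I_{j-1}$ with $v^t=v$. Let $\theta$ be uniform on $\mathcal B_{j-1}$.

The current rectangle has density at least $\delta/2$. Hence at least a $\delta/4$ fraction of the $X\in\mathcal A_{j-1}$ satisfy $\Pr[X\theta=0]\ge\delta/4$. Positivity of $M$ and Lemma 3.1(a) give $\Pr[X\theta=vt^\top]=0$. For each such $X$, Fourier inversion of the difference of these probabilities yields
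$$\frac\delta4\le\frac1{|\mathcal U|}\sum_{U\in\mathcal U}\big(1-\zeta^{-t^\top Uv}\big)\,\mathbb E\,\chi_{UX}(\theta).$$
Therefore some $U$ satisfies
$$t^\top Uv\ne0\quad\text{and}\quad|\mathbb E\,\chi_{UX}(\theta)|\ge\delta/8.\tag{3}$$
By the pigeonhole principle, one map $U_j$ satisfies (3) for all $X$ in a set $\mathcal A_j\subseteq\mathcal A_{j-1}$ of relative size at least $\delta/(4|\mathcal U|)$. Set
$$L_j=U_j^{-1}(I_{j-1}),\qquad V_j=V_{j-1}\cap L_j,\qquad I_j=I_{j-1}+U_j(V).$$
By (3), $U_jv\notin I_{j-1}$, so $V_j\ne V_{j-1}$.

*Choice of $\mathcal B_j$.* Let $\mathcal D_j\subseteq\mathcal A_j$ contain one element from each coset of $L_j^r$ that meets $\mathcal A_j$. By (3), there are complex numbers $\alpha_X$ of modulus one such that
$$g_j=\frac1{|\mathcal D_j|}\sum_{X\in\mathcal D_j}\alpha_X\chi_{U_jX}$$
has real mean at least $\delta/8$ on $\mathcal B_{j-1}$. Since $|g_j|\le1$, the set
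$$\mathcal B_j=\{\theta\in\mathcal B_{j-1}:|g_j(\theta)|\ge\delta/16\}$$
has relative size at least $\delta/16$. This completes step $j$.

*Counting.* Let $m$ be the last step, so that $V_m=\bigcap_jL_j$ has codimension at least $\omega$. The cosets of $X$ modulo $L_1^r,\dots,L_m^r$ determine $X$ modulo $V_m^r$. Thus
$$|\mathcal A_m|\le q^{-\omega r}|V^r|\prod_j|\mathcal D_j|.\tag{4}$$

Moreover, the sums $\sum_jU_jX^{(j)}$ with $X^{(j)}\in\mathcal D_j$ are pairwise distinct. To see this, take two different tuples and the last index $j$ at which they differ. The difference of their $j$-th terms has a column outside $I_{j-1}$, whereas all columns of the earlier terms lie in $I_{j-1}$.

Consequently, $g_1\cdots g_m$ is an average of $\prod_j|\mathcal D_j|$ distinct characters with coefficients of modulus one. Parseval's identity gives
$$(\delta/16)^{2\nu}|\mathcal B_m|\le\sum_{\theta\in\Theta}|g_1(\theta)\cdots g_m(\theta)|^2=\frac{|\Theta|}{\prod_j|\mathcal D_j|}.\tag{5}$$
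Multiply (4) and (5). The claim follows because $\mathcal A_m\times\mathcal B_m$ contains at least a $c_0\eta^\nu$ fraction of the original rectangle. ∎

**Theorem 3.4.** *If the code $V$ has a bramble of order $\omega$, then there is $c>0$ such that $\operatorname{xc}(Q_r)+1\ge c\,q^{\omega r}$ for all $r\ge1$.*

*Proof.* Put $\delta=\varphi(0)q^{-\nu R}/2$. For each $\theta$, the kernel of the linear map $X\mapsto X\theta$ contains at least a $q^{-\nu R}$ fraction of $V^r$. Since $M\le1$,
$$\sum_{X,\theta}M(X,\theta)\big(\mathbb 1[X\theta=0]-\delta\big)\ge\delta|V^r||\Theta|.\tag{6}$$

By (F3), $M$ is a sum of at most $\operatorname{xc}(Q_r)+1$ nonnegative products $f(X)g(\theta)$. After scaling so that $\max f=1$, both factors take values in $[0,1]$. Each product is then the average, over $(\alpha,\alpha')\in[0,1]^2$, of the indicator functions of the sets $\{f>\alpha\}\times\{g>\alpha'\}$. The matrix $M$ is strictly positive on each of these sets.

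On such a set, the sum of $\mathbb 1[X\theta=0]-\delta$ is nonpositive if the set is empty or has density below $\delta$. Otherwise, it is at most $C_0q^{-\omega r}|V^r||\Theta|$ by Lemma 3.3. Comparison with (6) proves the theorem with $c=\delta/C_0$. ∎

## 4. A Lower Bound for the K-Band RKP

Fix $K\ge2$ and integers $a,b,h$ with $1\le a\le b$ and $1\le h\le b$.

### 4.1. A Code for the Dual Variables and the Capacity

The slots are the arcs of the complete digraph on the bands, each repeated $3b$ times:
$$\Sigma=\{(k,l,j):k,l\in\{0,\dots,K\},\ k\ne l,\ 1\le j\le3b\}.$$
We call $k$ the *tail* and $l$ the *head* of the slot $(k,l,j)$.

Let $q>2^{|\Sigma|}$ be prime. Since $q>h|\Sigma|$, there is a $b\times h|\Sigma|$ Vandermonde matrix $H$ over $\mathbb F$ in which any $b$ columns are independent. Divide it into $b\times h$ blocks $H_s$, one for each slot. Let
$$Y=\Big\{y\in(\mathbb F^h)^\Sigma:\sum_sH_sy_s=0\Big\}.$$
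The code $V$ consists of the vectors $v$ with
$$v_s=(\lambda_l-\lambda_k,\;y_s)\in\mathbb F^{a+h}\qquad\text{for }s=(k,l,j),$$
where $\lambda_0=0$, $\lambda_1,\dots,\lambda_K\in\mathbb F^a$ and $y\in Y$. We write $v=(\lambda,y)$, so that $V\cong\mathbb F^{Ka}\times Y$. The part $\lambda$ will represent the dual variables, and the equations for $y$ will be enforced by the capacity.

**Lemma 4.1.** *The code $V$ has a bramble of order $\omega=Ka+b+h$.*

*Proof.* A *cut* consists of all slots with exactly one end in a given nonempty proper subset of $\{0,\dots,K\}$. Call a set of slots *big* if it misses at most $2b$ slots. Any two cuts intersect, because the digraph is complete. Every cut has at least $6b$ slots, so the cuts and the big sets together form an intersecting family.

Extend this family to a maximal intersecting family $\mathcal M$ of subsets of $\Sigma$. By maximality, $\mathcal M$ is closed under supersets and contains $J$ or $\Sigma\setminus J$ for every $J\subseteq\Sigma$. Let $\mathcal V$ consist of all vectors that have a core in $\mathcal M$, and choose one such core for each. It remains to verify the condition on subspaces.

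*Vectors with $\lambda\ne0$.* Let $v=(\lambda,y)$ with $\lambda\ne0$, and let $C$ be the set of slots $(k,l,j)$ with $\lambda_k\ne\lambda_l$. It contains a cut, so $C\in\mathcal M$. We show that $C$ is a core.

Suppose that $z=(\lambda',y')$ satisfies $z_s\in\{0,v_s\}$ for all $s$. Then
$$\lambda'_l-\lambda'_k\in\{0,\lambda_l-\lambda_k\}\qquad\text{for all }k,l.$$
In particular, $\lambda'$ is constant on each class of bands with equal $\lambda$. The difference between two distinct classes is either kept by $\lambda'$ or replaced by zero. Around a triangle of distinct classes, the three differences of $\lambda$ are nonzero and sum to zero, so no one or two of them sum to zero. Hence all three are kept or none is. It follows that all pairs of classes behave alike. Thus $C$ is a core and $v\in\mathcal V$.

*The remaining subspaces.* We may now consider a subspace $\{0\}\times Y'$ of codimension less than $\omega$ in $V$. Then $Y'$ has codimension less than $b+h$ in $Y$, so its annihilator in $(\mathbb F^h)^\Sigma$ satisfies
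$$\dim(Y')^\perp<2b+h.\tag{7}$$
For $J\subseteq\Sigma$, let $H_J$ be $H$ with all blocks outside $J$ replaced by zero. Its rank is $\min\{b,h|J|\}$. Fewer than $q$ proper subspaces cannot cover $Y'$. We can therefore choose $y\in Y'$ such that, for every $J$,
$$H_Jy=0\quad\Longrightarrow\quad\text{all rows of }H_J\text{ lie in }(Y')^\perp.\tag{8}$$

By (8), each slot with $y_s=0$ contributes $h$ independent vectors to $(Y')^\perp$, supported on that slot. By (7), there are at most $2b$ such slots. The support of $y$ is therefore big. If it is a core of $v=(0,y)$, we are done.

The vectors $z\in V$ with $z_s\in\{0,v_s\}$ for all $s$ are precisely the restrictions of $v$ to sets $J$ with $H_Jy=0$. So, if the support is not a core, there is $J$ with $H_Jy=H_{\Sigma\setminus J}y=0$ such that $y$ is nonzero on both $J$ and $\Sigma\setminus J$. Both sets then carry more than $b$ columns of $H$. By symmetry, assume $J\in\mathcal M$. Since $J$ meets every big set, $|J|>2b$.

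Suppose that some $J'$ with $H_{J'}y=0$ divides $J$ into nonempty parts $J_1=J\cap J'$ and $J_2=J\setminus J'$. Project $(Y')^\perp$ onto the coordinates of $J$. By (8), the kernel contains the rows of $H_{\Sigma\setminus J}$. The image contains the rows of $H_J$ and $H_{J_1}$, and hence those of $H_{J_2}$. Therefore
$$\dim(Y')^\perp\ge b+\min\{b,h|J_1|\}+\min\{b,h|J_2|\}\ge2b+h,$$
contrary to (7).

Thus no such $J'$ exists. Taking singletons for $J'$ shows that $J$ lies in the support of $y$. Taking arbitrary $J'$ shows that $J$ is a core. Hence $v\in\mathcal V$. ∎

### 4.2. Construction of the Instances

Fix $r\ge1$, and put $G=|\Sigma|q$ and $D=G^{br}$. Where integers are required, we represent elements of $\mathbb F$ by $0,\dots,q-1$. For an integer matrix $\xi$ with entries $\xi_0,\xi_1,\dots$ in a fixed order, write $\langle\xi\rangle=\sum_j\xi_jG^j$. This map is additive, and
$$\langle\xi\rangle=0\ \text{ and }\ |\xi_j|<G\text{ for all }j\quad\Longrightarrow\quad\xi=0.\tag{9}$$

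Assign to the slots the numbers $c_s=|\Sigma|2^{|\Sigma|}+2^j$, using each $j\in\{0,\dots,|\Sigma|-1\}$ once. The equation $\sum_sn_sc_s=\sum_sc_s$ has only the all-ones solution in nonnegative integers. Indeed, the leading summand forces $\sum_sn_s=|\Sigma|$. If $|\Sigma|$ powers of two sum to $2^{|\Sigma|}-1$, they are distinct, since this number has $|\Sigma|$ binary ones.

There is one item $i=(s,\xi,y)$ for every
$$s=(k,l,j)\in\Sigma,\qquad\xi\in\{-(q-1),\dots,q-1\}^{a\times r},\qquad y\in\mathbb F^{h\times r}.$$
Put $d_i=\langle\xi\rangle$ and $u_i=\langle H_sy\rangle$, where $H_sy$ is computed over $\mathbb F$. Then $|d_i|<D$ and $0\le u_i<D$. For $\kappa\in\{0,\dots,K\}$, define
$$w_i^\kappa=\Lambda c_s+u_i+(3\kappa+1)D+f_i^\kappa,\qquad f_i^\kappa=\begin{cases}0&\text{if }\kappa=k,\\ d_i&\text{if }\kappa=l,\\ -D&\text{otherwise,}\end{cases}$$
where
$$E=D\sum_{(k,l,j)\in\Sigma}(3k+1),\qquad\Lambda=E+D.$$
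We have $\Lambda c_s\le w_i^0<w_i^1<\dots<w_i^K$, so these weights are admissible.

All budgets are $\Gamma_k=3bK$. For each $\tau\in\{0,\dots,|\Sigma|-1\}^{b\times r}$, let $P_\tau$ be the polytope of the instance with capacity
$$B_\tau=\Lambda\sum_sc_s+E+\langle q\tau\rangle.$$
Note that $0\le\langle q\tau\rangle<D$. Each instance has at most $|\Sigma|G^{(a+h)r}$ items and capacity at most $C_1G^{br}$, with $C_1$ independent of $r$.

**Lemma 4.2.** *We have $\operatorname{xc}(Q_r)\le|\Sigma|^{br}\big(1+\max_\tau\operatorname{xc}(P_\tau)\big)$.*

*Proof.* We define a face of each $P_\tau$, possibly empty, and show that $Q_r$ is the convex hull of linear images of these faces. The claim then follows from (F1) and (F2).

*The face.* Since $B_\tau<\Lambda(1+\sum_sc_s)$, the slot numbers of the items in a feasible set sum to at most $\sum_sc_s$. Impose equality. On the resulting face, every vertex selects exactly one item from each slot.

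Let $S$ be any set with one item from each slot. A full scenario puts exactly $3bK$ of its items into each band, including band $0$. Write $u(S)=\sum_{i\in S}u_i$ and $d(S)=\sum_{i\in S}d_i$. Then
$$W(S)=\Lambda\sum_sc_s+E+u(S)+\Delta(S),\qquad\Delta(S):=\max_{\sigma\text{ full}}\sum_{i\in S}f_i^{\sigma(i)}.$$
Sending all items to their tails is a full scenario, and so is sending all items to their heads. Hence $\Delta(S)\ge\max\{0,d(S)\}$.

The inequality $u(S)\le\langle q\tau\rangle$ is therefore valid on our face. Impose equality again. This forces $\Delta(S)=0$, so $d(S)\le0$ becomes valid, and we impose equality a third time. The vertices of the final face $F_\tau$ are exactly the sets with one item per slot and
$$u(S)=\langle q\tau\rangle,\qquad\Delta(S)=d(S)=0.\tag{10}$$
Consider the linear map that sends the unit vector of item $(s,\xi,y)$ to the unit vector in position $(s,(\xi\bmod q,\;y))$.

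*The image of $F_\tau$ lies in $Q_r$.* Let $S=\{(s,\xi_s,y_s):s\in\Sigma\}$ satisfy (10), and give arc $s$ the length $\langle\xi_s\rangle$. Send the items on a directed cycle to their heads and all other items to their tails. This scenario is full, so the cycle has nonpositive length.

In-degrees equal out-degrees, so the arcs outside any directed cycle decompose into directed cycles. Since the total length is zero, every directed cycle has length zero.

Put $\xi^0=0$ and $\xi^k=\xi_{(0,k,1)}$ for $k\ge1$. Cycles with two and three arcs give $\langle\xi_s\rangle=\langle\xi^l\rangle-\langle\xi^k\rangle$ for $s=(k,l,j)$. As $G>3(q-1)$, (9) implies $\xi_s=\xi^l-\xi^k$.

Likewise, (9) and (10) show that the integer representatives of the matrices $H_sy_s$ sum to $q\tau$. Thus $\sum_sH_sy_s=0$ over $\mathbb F$. The image of $S$ is therefore $\mathbf 1_X$ for some $X\in V^r$.

*Every vertex of $Q_r$ is obtained.* Let $X\in V^r$ be given by matrices $\lambda_k\in\mathbb F^{a\times r}$, with $\lambda_0=0$, and $y_s\in\mathbb F^{h\times r}$. In slot $s=(k,l,j)$, select the item $(s,\lambda_l-\lambda_k,y_s)$, taking the difference over the integers. The integer representatives of the $H_sy_s$ sum to $q\tau$ for some admissible $\tau$. Hence $u(S)=\langle q\tau\rangle$.

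Put $\pi_k=\langle\lambda_k\rangle\in[0,D)$. The selected item $i$ in slot $(k,l,j)$ satisfies
$$d_i=\pi_l-\pi_k,\qquad f_i^\kappa\le\pi_\kappa-\pi_k\quad\text{for all }\kappa.$$
Each band is the tail of $3bK$ slots, is the head of $3bK$ slots, and receives $3bK$ items in every full scenario. Summation gives $d(S)=0$ and $\Delta(S)\le0$. Thus (10) holds, and $S$ maps to $\mathbf 1_X$. ∎

**Theorem 4.3.** *Fix an integer $K\ge2$ and reals $\beta\ge1/2$ and $\varepsilon>0$. For all sufficiently large $n$ and $B=n^\beta$, both $\operatorname{xc}_K(n,B)$ and $\operatorname{dp}_K(n,B)$ are at least*
$$n^{-\varepsilon}\min\{nB^K,\;n^KB\}.$$
*The bounds are attained by instances whose budgets are equal and depend only on $K$, $\beta$ and $\varepsilon$.*

*Proof.* We may assume $\varepsilon<1$. For an even integer $\ell\ge2$, put
$$b=\lfloor\beta\ell\rfloor,\qquad a=\min\{b,\ell-1\},\qquad h=\ell-a.$$
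Since $b\ge\ell/2$, we have $1\le a\le b$ and $1\le h\le b$. The order in Lemma 4.1 is $\omega=(K-1)a+b+\ell$. As $\ell\to\infty$,
$$\frac{\omega-1}\ell\longrightarrow(K-1)\min\{1,\beta\}+\beta+1=\min\{1+K\beta,\;K+\beta\}=:e^*.$$
Fix $\ell$ with $(\omega-1)/\ell\ge e^*-\varepsilon/2$. Then fix a prime $q>2^{|\Sigma|}$ so large that $G=|\Sigma|q\ge|\Sigma|^{\omega+b}$. By Theorem 3.4 and Lemmas 4.1 and 4.2, for every $r$ there is $\tau$ with
$$\operatorname{xc}(P_\tau)+2\ge\frac{c\,q^{\omega r}}{|\Sigma|^{br}}=\frac{c\,G^{\omega r}}{|\Sigma|^{(\omega+b)r}}\ge c\,G^{(\omega-1)r}.$$

Let $C_2=\max\{|\Sigma|,C_1^2\}$, and choose the largest $r$ with $C_2G^{\ell r}\le n$. The instance has at most $n$ items. Its capacity is at most $C_1G^{br}\le n^\beta$, because $\beta\ge1/2$ and $b\le\beta\ell$.

Finally, $G^{\ell r}=\Omega(n)$, so $\operatorname{xc}(P_\tau)=\Omega(n^{e^*-\varepsilon/2})$. Since $e^*\ge2$, inequality (2) gives the same bound for pure DPs. ∎

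## 5. Sharpness of the Exponent

The next lemma shows that the exponent in Theorem 4.3 is best possible. It counts the operations of a pure DP and makes no claim about the time needed to construct it.

**Lemma 5.1.** *For fixed $K\ge2$ and integers $n,B\ge2$,*
$$\operatorname{dp}_K(n,B)=O\big(\min\{nB^K,n^KB\}\log n\big).$$

*Proof.* We construct an acyclic network in which some arcs are labeled by items. No source–sink path repeats a label, and the label sets of these paths are exactly the feasible sets. After deleting unreachable nodes, the longest-path recursion is a pure DP with at most two operations per arc.

We use a rooted tree of bounded degree whose leaves carry assignments $\sigma:N\to\{0,\dots,K\}$. Each tree node has a set of *open* items. All items are open at the root, none is open at a leaf, and the sets decrease downwards. An item that is not open at a node has the same band in all leaves below that node.

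A path in the network descends from the root to a leaf and then returns to the root. On descending a tree edge, it decides, one by one, whether to select the items that cease to be open there and have band less than $K$. On ascending the edge, it decides the corresponding items of band $K$.

A network node records the tree edge, the direction, the position in the item list, a running weight in $\{0,\dots,B\}$, and a *register*. The saving comes from the register, which concerns $K-1$ bands during the descent and one band during the ascent.

*Case $B\le n$.* Choose $m$ with $B<2^m\le2B$. Use the tree of dyadic subcubes of $\{0,\dots,2^m-1\}^K$. At the leaf $\pi$, let $\sigma(i)$ be the least $k$ maximizing $w_i^k-\pi_k$. An item is open in a nonroot cube if its band is not constant on that cube.

The register initially guesses $(\pi_1,\dots,\pi_{K-1})$, and the descent enters only cubes consistent with this guess. At the leaf, the register is replaced by $\pi_K$. Selecting item $i$ adds the nonnegative amount $w_i^{\sigma(i)}-\pi_{\sigma(i)}$ to the running weight, and the leaf adds $\sum_k\Gamma_k\pi_k$. The network is correct by (1), since a minimizer for a feasible set has all $\pi_k\le B$.

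An item can be open in a nonroot cube only if the convex hull of the cube meets one of the hyperplanes $\pi_k-\pi_l=w_i^k-w_i^l$. It is therefore open in $O((B/s)^{K-1})$ cubes of side $s$. There are $O((B/s)^K)$ cubes of this side, and in each the register takes at most $s^{K-1}$ values. Each of the $O(\log n)$ levels thus contributes
$$O\Big(\big(n(B/s)^{K-1}+(B/s)^K\big)s^{K-1}B\Big)=O(nB^K)$$
arcs.

*Case $B>n$.* We may assume $\Gamma_k\le n$. Add $\sum_k\Gamma_k=O(n)$ unlabeled dummy items, with weight zero in all bands. They do not change $W$, so it suffices to generate the feasible sets with at least $\sum_k\Gamma_k$ items.

Perturb the weights to generic reals $\tilde w_i^k$, so slightly that the following holds. Every set of at least $\sum_k\Gamma_k$ items has a unique full scenario of maximum $\tilde w$-weight, and this scenario also attains $W(S)$.

Consider the $O(n)$ hyperplanes $\pi_k-\pi_l=\tilde w_i^k-\tilde w_i^l$ in $\mathbb R^K$, with $\pi_0=0$. For $\pi$ on none of them, let $\sigma_\pi(i)$ be the band maximizing $\tilde w_i^k-\pi_k$. If $\sigma_\pi$ restricts to a full scenario on $S$, that scenario is optimal, because subtracting $\pi$ changes the weights of all full scenarios equally. Conversely, strict complementarity for the transportation problem gives a $\pi$ for which every item of $S$ strictly prefers its band in the unique optimal full scenario. A small displacement moves $\pi$ off all hyperplanes.

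We now use Chazelle's hierarchical cuttings [7]. For $\mu$ hyperplanes in fixed dimension $K$, they provide a constant $\rho>1$ and a bounded-degree tree of nested subdivisions of $\mathbb R^K$. Level $j$ has $O(\rho^{jK})$ cells, and at most $\mu/\rho^j$ hyperplanes meet the interior of each. After $O(\log n)$ levels, $O(1)$ hyperplanes remain per cell. Cutting along them gives the leaves, each carrying its assignment $\sigma_\pi$.

An item is open in a nonroot cell if one of its hyperplanes meets the interior. Thus $O(n/\rho^j)$ items are open in a cell of level $j$.

Selecting item $i$ adds $w_i^{\sigma(i)}$ to the running weight. During the descent, the register counts the selected items in bands $1,\dots,K-1$. These counts must equal the budgets at the leaf. During the ascent, it counts the selected items in band $K$, and this count must equal $\Gamma_K$ at the root. By the properties of $\sigma_\pi$, the network is correct.

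Consider a tree edge below a cell of level $j$. Only $O(n/\rho^j)$ decisions remain in the descent, so we discard counts farther than this from their budgets. In the ascent, only $O(n/\rho^j)$ decisions have been made. The register therefore needs $O((n/\rho^j)^{K-1})$ values in either direction. Each level contributes
$$O\big(\rho^{jK}\cdot(n/\rho^j)\cdot(n/\rho^j)^{K-1}\cdot B\big)=O(n^KB)$$
arcs. ∎

**Corollary 5.2.** *For every fixed integer $K\ge2$ and every fixed real $\beta\ge1/2$,*
$$\lim_{n\to\infty}\frac{\log\operatorname{xc}_K(n,n^\beta)}{\log n}=\lim_{n\to\infty}\frac{\log\operatorname{dp}_K(n,n^\beta)}{\log n}=\min\{1+K\beta,\;K+\beta\}.$$

*Proof.* Combine Theorem 4.3, Lemma 5.1 and inequality (2). ∎

## 6. Conclusions

We determined the worst-case size of exact linear formulations and pure DPs for the $K$-band RKP up to a factor $n^{o(1)}$, for fixed $K\ge2$ and $B=n^\beta$ with fixed $\beta\ge1/2$. In these models, each further band costs a factor $\min\{n,B\}$, as it does in the algorithms of [8]. For two bands and $B=n$, for example, both algorithms have complexity $O(n^4)$, and the optimal exponent is exactly $3$.

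The constants in the lower bound are very large, so it says nothing about instances of practical size. We have not determined the exponent for $\beta<1/2$ or for a single band. The corresponding questions for semidefinite formulations and for unrestricted algorithms are also not addressed here.
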